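\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ov}{\overline}
\newcommand{\chio}{\chi_{\rm opt}}
\newcommand{\chir}{\chi_{\rm rig}}
\newenvironment{stat}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.}}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large Limits of the averaged Riccati feedback\\[1mm]
for the Cahn--Hilliard type system}
\end{center}
\begin{center}
Claude\\
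Autonomous unpublished manuscript
\end{center}

\noindent Abstract. Barbu, Colli, Gilardi and Marinoschi stabilized a
stationary solution of the conserved phase field system by a Riccati feedback
computed from a space-averaged linearization, provided that the gradient and
the Laplacian of the order parameter lie below a threshold. We show that in
general this threshold cannot be removed, nor even made uniform on bounded sets
of solutions. Let $\nu$ be the interface coefficient and $\mu$ the first
positive Neumann eigenvalue. In every smooth bounded domain of dimension at most
three with $\nu\mu<16/17$, there are stationary solutions with arbitrarily small
gradient and Laplacian whose closed loop is unstable when the control acts where
a certain eigenfunction is positive. On an interval with $\nu\mu<1$, for control
weights outside a hyperplane, we find the best threshold just above a critical
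concentration: it admits only constant solutions. In a disc or a ball with
$\nu\mu$ slightly below one, the design provides two actuators for every
nonconstant stationary solution, and no control law with two actuators
stabilizes any of them exponentially.

\section{Introduction}

Let $\Omega\subset\R^d$, $d\le3$, be a smooth bounded connected open set. We
study the conserved phase field system of Caginalp with internal controls,
\begin{align}
\varphi_t-\Delta\big(-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta\big)
 &=\zeta u_1 &&\text{in }(0,\infty)\times\Omega,\label{s1}\\
(\theta+l_0\varphi)_t-\Delta\theta&=\alpha_0^{-1}\zeta u_2
 &&\text{in }(0,\infty)\times\Omega,\\
\partial_{\bf n}\varphi=\partial_{\bf n}\Delta\varphi=\partial_{\bf n}\theta&=0
 &&\text{on }(0,\infty)\times\partial\Omega.\label{s3}
\end{align}
Here $\varphi$ is the order parameter, $\theta$ is the temperature and
$F(\varphi)=(\varphi^2-1)^2/4$. The constants $\nu,\gamma_0,l_0$ are positive and
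$\alpha_0=\sqrt{\gamma_0/l_0}$. The \emph{weight} $\zeta\in C_0^\infty(\Omega)$ is
nonnegative, not identically zero, and supported in the control region. In a
stationary solution of the uncontrolled system the temperature is a constant
$\theta_\infty$, which plays no role below, and $\varphi_\infty$ is a smooth
solution of
\begin{equation}\label{st}
-\nu\Delta\varphi_\infty+\varphi_\infty^3-\varphi_\infty=\text{const in }\Omega,
\qquad \partial_{\bf n}\varphi_\infty=0\text{ on }\partial\Omega .
\end{equation}

Barbu, Colli, Gilardi and Marinoschi \cite{BCGM} replace the coefficient
$F''(\varphi_\infty)$ of the linearized system by its mean value. They take one
actuator for each nonpositive eigenvalue of the resulting operator, and they
compute a feedback from a Riccati equation. Their theorem says that this
feedback stabilizes $\varphi_\infty$ if
\begin{equation}\label{chi}
\chi_\infty:=\|\nabla\varphi_\infty\|_\infty+\|\Delta\varphi_\infty\|_\infty
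\le\chi_0 ,
\end{equation}
where $\chi_0>0$ depends on the data and on $\|\varphi_\infty\|_\infty$. In
particular, it stabilizes all constant solutions.

Our purpose is to find out how large $\chi_0$ can be. Its dependence on
$\|\varphi_\infty\|_\infty$ can be read in two ways. If $\chi_0$ may be any
positive function of this norm, then the theorem already follows from the
constant case, since $\chi_0$ can be taken so small that only constants satisfy
\eqref{chi} (Lemma A2). If $\chi_0$ is to depend only on an upper bound for this
norm, then nonconstant solutions are covered, but we show that the resulting
statement is false in general. So the theorem of \cite{BCGM}, read literally, is
not contradicted, while its natural strengthening fails even in one dimension.

The approach of \cite{BCGM} was extended by Marinoschi to the logarithmic
potential \cite{M1} and to viscous systems \cite{M2}, and the same averaged
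operator is used for boundary control in \cite{CGM}. Azmi, Fritz and Rodrigues
\cite{AFR} stabilize general trajectories by a different feedback, with
sufficiently many actuators spread over the domain; see \cite{EFKR} for the
isothermal case. These are all positive results, and we know of no earlier
example showing that a condition like \eqref{chi} is needed. Our negative
results concern the design of \cite{BCGM} and its number of actuators.

It is known in finite dimensions that linear quadratic regulators may be very
sensitive to model errors \cite{SS}. In our examples the model error is
generated by the stationary solution itself, and it tends to zero while the gain
stays bounded. We also use three classical ideas: the variational approach to
bifurcation \cite{Bo}, Kalman's return difference inequality \cite{Kal}, and the
Fattorini--Hautus obstruction to stabilizability (see \cite{BT}).

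\subsection{Main results}

\subparagraph{Functional framework.}
We write $\ov f$ for the mean value of $f$, and give $H=L^2(\Omega)$ the scalar
product $(f,g)=\ov{fg}$. This normalization multiplies the cost of \cite{BCGM}
by a constant and does not change the feedback. Let $A=I-\Delta$ with Neumann
conditions, and set
\begin{gather*}
\cH=H\times H,\qquad \Xi=D(A^{1/2})\times D(A^{1/4}),\qquad
\cV=D(A)\times D(A^{1/2}),\\
\cD=D(A^2)\times D(A),\qquad \cD_\infty=\textstyle\bigcap_j D(A^j)\times D(A^j).
\end{gather*}
With $\gamma=\sqrt{\gamma_0l_0}$, $y=\varphi-\varphi_\infty$,
$z=\alpha_0(\theta-\theta_\infty)+\gamma y$, $Y=(y,z)$ and $U=(u_1,u_2)$, system
\eqref{s1}--\eqref{s3} becomes
\begin{equation}\label{sys}
Y'+\cA_VY=\cG(Y)+\zeta U,\qquad V=F''(\varphi_\infty),
\end{equation}
where $\cG(Y)=(\Delta(3\varphi_\infty y^2+y^3),0)$ and, for $Y\in\cD$,
\[
\cA_VY=\big(-\Delta(-\nu\Delta y+(V+\gamma^2)y-\gamma z),\ -\Delta(z-\gamma y)\big).
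\]

We recall the design of \cite{BCGM}. The averaged operator $\cA_{\ov V}$ is
self-adjoint with compact resolvent. Let $\cU\subset\cH$ be the span of its
eigenvectors with nonpositive eigenvalues, let $N=\dim\cU$, and let $BU=\zeta U$
for $U\in\cU$. Let $Q$ and $R$ be the symmetric bilinear forms given by
\begin{align*}
Q(Y,Y)&=\|A^{3/2}y\|^2+\|A^{3/4}z\|^2,\\
R(Y_0,Y_0)&=\min_{U\in L^2(0,\infty;\cU)}\int_0^\infty\big(Q(Y,Y)+\|U\|^2\big)\,dt,
\end{align*}
where $Y'+\cA_{\ov V}Y=BU$ and $Y(0)=Y_0$. Define $K:\Xi\to\cU$ by
$(KY,U)=R(Y,BU)$. By \cite[Propositions 2.3 and 2.4]{BCGM}, $R$ is bounded on
$\Xi$ and satisfies the Riccati identity
\begin{equation}\label{ric}
R(\cA_{\ov V}Y,Z)+R(Y,\cA_{\ov V}Z)+(KY,KZ)=Q(Y,Z),\qquad Y,Z\in\cD_\infty .
\end{equation}
The \emph{closed loop system} of $\varphi_\infty$ is
\begin{equation}\label{cl}
Y'+\cM Y=\cG(Y),\qquad \cM=\cA_V+BK .
\end{equation}
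We say that $\varphi_\infty$ is \emph{stabilized} if there are $\rho,k,C_P>0$
such that the solutions with $\|Y(0)\|_\Xi\le\rho$ are global and satisfy
\begin{equation}\label{exp}
\|Y(t)\|_\Xi\le C_Pe^{-kt}\|Y(0)\|_\Xi,\qquad t\ge0 .
\end{equation}
This is the conclusion drawn from \eqref{chi} in \cite[Theorem 3.1]{BCGM}. We
call \eqref{cl} \emph{unstable} if it has a solution on $(-\infty,0]$ with
$Y(0)\ne0$ which tends to zero in $\cV$ as $t\to-\infty$. This excludes
\eqref{exp}, and even Lyapunov stability.

Let $\mu$ be the first positive Neumann eigenvalue of $-\Delta$, let $E$ be its
eigenspace and $P_E$ the orthogonal projection onto $E$. For $\nu\mu\le1$ we
define the critical concentration
\[
m_*=\sqrt{(1-\nu\mu)/3}.
\]
The weight enters our results through
\begin{equation}\label{beta}
\beta=\frac{P_E\zeta}{\ov\zeta},\qquad
c_*=\frac{q}{1+\sqrt{1+q\|\beta\|^2}},\qquad
q=\frac{(1+\mu)^3+\gamma^2(1+\mu)^{3/2}}{1+\gamma^2}.
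\end{equation}

\begin{stat}{Theorem 1.1}
Assume $\nu\mu<16/17$. There are an eigenfunction $e\in E$ with $\|e\|=1$ and
$\ov{e^3}\le0$, and nonconstant stationary solutions $\varphi_n\to m_*$ in
$C^2(\ov\Omega)$, all depending only on $\Omega$ and $\nu$, with the following
property. For every $\gamma>0$ and every weight such that
\begin{equation}\label{Theta}
\Theta:=c_*(\beta,e)-\tfrac12\ov{e^3}>0,
\end{equation}
the closed loop system of $\varphi_n$ is unstable for all large $n$. Condition
\eqref{Theta} holds whenever $\int_\Omega\zeta e>0$.
\end{stat}

The sign condition is sharp when $\mu$ is simple: if $\Theta<0$, the same closed
loop systems are stable for large $n$ (Theorem 3.1).

To describe the best threshold, consider the stationary solutions with
$\|\varphi_\infty\|_\infty=M$. Let $\chir(M)$ be the infimum of $\chi_\infty$ over
the nonconstant ones, and let $\chio(M)$ be its infimum over those which are not
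stabilized, with $\inf\emptyset=\infty$. Every valid threshold in \eqref{chi} is
at most $\chio(M)$. By Lemma A2 and \cite[Corollary 1.2]{BCGM} we have
$0<\chir(M)\le\chio(M)$.

\begin{stat}{Corollary 1.2}
Let $\Omega=(0,\ell)$, $\nu\pi^2<\ell^2$ and
$\int_0^\ell\zeta(x)\cos(\pi x/\ell)\,dx\ne0$. There are $\varepsilon,C>0$ such
that the following holds.

{\rm(a)} If $\varphi_\infty$ is nonconstant and
$\|\varphi_\infty-m_*\|_\infty<\varepsilon$, then the closed loop system is
unstable for exactly one of $\varphi_\infty(x)$ and $\varphi_\infty(\ell-x)$.

{\rm(b)} For $m_*<M<m_*+\varepsilon$, no valid threshold admits a nonconstant
solution of norm $M$, and
\[
\chio(M)=\chir(M)=\Big(\frac\pi\ell+\frac{\pi^2}{\ell^2}+o(1)\Big)(M-m_*)
\quad\text{as }M\downarrow m_* .
\]

{\rm(c)} For a constant solution $m\in(m_*,m_*+\varepsilon)$, the radius in
\eqref{exp} satisfies $\rho\le C(m-m_*)$.
\end{stat}

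In a ball the failure depends neither on the weight nor on the feedback law. We
say that \emph{two actuators do not suffice} for $\varphi_\infty$ if, for all
$b_1,b_2\in\cH$ and all $\rho,k,C_P>0$, there is a datum with
$\|Y(0)\|_\Xi\le\rho$ for which no $w_1,w_2\in L^2_{\rm loc}[0,\infty)$ produce
a solution of \eqref{sys}, with $w_1b_1+w_2b_2$ in place of $\zeta U$, that
satisfies \eqref{exp}.

\begin{stat}{Theorem 1.3}
Let $\Omega$ be a ball in $\R^2$ or $\R^3$. There is $\nu_0<1/\mu$ such that, for
$\nu_0<\nu<1/\mu$, nonconstant stationary solutions exist, and for each of them
$N=2$ and two actuators do not suffice. For every $\nu<1/\mu$, the same is true
of the nonconstant stationary solutions in a sufficiently small uniform
neighborhood of $m_*$.
\end{stat}

Thus, for $\nu_0<\nu<1/\mu$, the feedback of \cite{BCGM} stabilizes the constant
solutions and no others. A uniform threshold can be restored by using more
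actuators. Near $m_*$, the number needed for uniform constants is exactly
$2+\dim E$ (Proposition 3.4).

\subsection{Preliminaries and plan of the paper}

The instability has a simple origin. Just above $m_*$ the modes in $E$ are stable
for the averaged system, so the design gives them no actuator. They decay slowly,
however, and the optimal feedback reacts to them with a gain that does not vanish
at $m_*$. Suppose that the control acts where $\varphi_\infty$ is above its mean,
and that the amplitude of $\varphi_\infty$ grows slightly. The feedback then
removes mass. This moves the mixture further into the spinodal region, and the
amplitude grows again. Averaging erases precisely this coupling between mass and
amplitude.

The proof has three steps.

(i) In Section 2 we compute the limit of $K$ at the critical concentration, where
$R$ becomes unbounded.

(ii) In Section 3 we reduce the spectral problem for $\cM$ to a determinant. This
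gives Theorem 3.1, from which Theorem 1.1 and Corollary 1.2 follow. Theorem 1.3
is proved at the end of that section.

(iii) In the Appendix, which is independent of the other sections, we construct
the stationary solutions and show that $N=2$ for them.

\subparagraph{Notation.}
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $H$ or $\cH$. Pairs of
constant functions are identified with vectors of $\R^2$. The positive constants
$c,C$ do not depend on $n$, on $\epsilon$, or on the parameter $\delta$ below.

\subparagraph{Tools.}
As $d\le3$, the space $H^2(\Omega)$ is an algebra contained in $C(\ov\Omega)$,
and $H^1(\Omega)\subset L^6(\Omega)$. Hence $\cG:\cV\to\cH$ is smooth and vanishes
to second order at $0$. The operator $\cM$ differs by an element of
$\cL(\cV,\cH)$ from the self-adjoint operator $\cA_{\ov V}$, which is bounded
below and has form domain $\cV$. So $\cM$ is sectorial and has compact resolvent.
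If all its eigenvalues have positive real part, then the zero solution of
\eqref{cl} is locally exponentially stable in $\cV$ \cite[Theorem 5.1.1]{He}.

\section{The feedback for the averaged linear system}

Set $\delta=\ov V+\nu\mu$ and $\cA^\delta=\cA_{\delta-\nu\mu}$. On pairs of
Neumann eigenfunctions with eigenvalue $\mu'$, the operator $\cA^\delta$ acts as
the matrix
\begin{equation}\label{mat}
\mu'\begin{bmatrix}\nu(\mu'-\mu)+\delta+\gamma^2&-\gamma\\-\gamma&1\end{bmatrix}.
\end{equation}
If $\delta>0$, this matrix is positive definite for every $\mu'\ge\mu$. Hence
\begin{equation}\label{N2}
\delta>0\quad\Longrightarrow\quad \cU=\R^2,\quad N=2 .
\end{equation}
In this section $0<\delta\le1$, and we write $R_\delta$, $K_\delta$ for $R$, $K$.

Let $\lambda_\delta$ be the smaller eigenvalue of \eqref{mat} for $\mu'=\mu$, and
let $\bv_\delta$ be the corresponding unit eigenvector with positive entries. As
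$\delta\downarrow0$,
\[
0<\lambda_\delta=O(\delta),\qquad
\bv_\delta\to\bv=(v_1,v_2):=\frac{(1,\gamma)}{\sqrt{1+\gamma^2}} .
\]
Let $\cN_\delta=\{\xi+f\bv_\delta:\ \xi\in\R^2,\ f\in E\}$, and let $\cS_\delta$
be its orthogonal complement in $\cH$. Both spaces are invariant under
$\cA^\delta$, and $\cA^\delta\ge c$ on $\cS_\delta$. The orthogonal projection
$\Pi_\delta$ onto $\cN_\delta$ is bounded on $\Xi$ uniformly in $\delta$, and
\begin{equation}\label{PiB}
\Pi_\delta BU=\ov\zeta\,\big(U+(\bv_\delta\cdot U)\,\beta\,\bv_\delta\big),
\qquad U\in\R^2 .
\end{equation}
We write $\cN=\ker\cA^0$, $\cS$ and $\Pi$ for the same objects at $\delta=0$.

\begin{stat}{Proposition 2.1}
For $X\in\Xi$ and $Y\in\Xi\cap\cS_\delta$ we have
\begin{equation}\label{bd}
|R_\delta(X,Y)|\le C\|X\|_\Xi\|Y\|_\Xi,\qquad |K_\delta X|\le C\|X\|_\Xi .
\end{equation}
\end{stat}

\begin{pf}
By density we may work in $\cD_\infty$. We first note that
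\begin{equation}\label{gar}
(\cA^\delta Z,Z)_\Xi\ge c\,Q(Z,Z)-C\|Z\|^2 .
\end{equation}
It suffices to check this for the matrix \eqref{mat} and a vector $(y,z)\in\R^2$.
With $\alpha=1+\mu'$, the left side is
$\nu\alpha^3y^2+\alpha^{3/2}z^2+O(\alpha^2y^2+\alpha^2|yz|+\alpha^{1/2}z^2)$, and
$\alpha^2|yz|\le\alpha^{-1/4}(\alpha^3y^2+\alpha^{3/2}z^2)$.

Let $Y\in\cS_\delta$. The uncontrolled solution $e^{-t\cA^\delta}Y$ has norm at
most $e^{-ct}\|Y\|$. Integrating \eqref{gar} along it, we bound its cost and get
$R_\delta(Y,Y)\le C\|Y\|_\Xi^2$. Since $R_\delta\ge0$, the first estimate in
\eqref{bd} holds for $X\in\cS_\delta$.

Next let $\Phi\in\cN_\delta$ be a unit eigenvector of $\cA^\delta$, with
eigenvalue $\lambda\in\{0,\lambda_\delta\}$. By \eqref{ric},
\begin{equation}\label{KPhi}
|K_\delta\Phi|^2=Q(\Phi,\Phi)-2\lambda R_\delta(\Phi,\Phi)\le C .
\end{equation}
Let $Z\in\cS_\delta$ solve $(\lambda+\cA^\delta)Z=Y$. Then $\|Z\|\le C\|Y\|$, and
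\eqref{gar} gives $c\,Q(Z,Z)\le\|Y\|_\Xi\|Z\|_\Xi+C\|Y\|^2$. As
$\|Z\|_\Xi^2\le Q(Z,Z)$, we find $Q(Z,Z)\le C\|Y\|_\Xi^2$ and
$\|\cA^\delta Z\|_\Xi\le C\|Y\|_\Xi$. We now use \eqref{ric} twice:
\begin{align*}
|K_\delta Z|^2&=Q(Z,Z)-2R_\delta(\cA^\delta Z,Z)\le C\|Y\|_\Xi^2,\\
|R_\delta(\Phi,Y)|&=|Q(\Phi,Z)-K_\delta\Phi\cdot K_\delta Z|\le C\|Y\|_\Xi .
\end{align*}
This proves the first estimate for all $X$. The choice $X=BU$ bounds $K_\delta$
on $\Xi\cap\cS_\delta$, and \eqref{KPhi} bounds it on $\cN_\delta$.
\end{pf}

\begin{stat}{Proposition 2.2}
The restriction $O_\delta$ of $K_\delta$ to $\R^2$ is an orthogonal matrix, and
\begin{equation}\label{Klim}
\lim_{\delta\downarrow0}O_\delta^{-1}K_\delta(\xi+f\bv)=\xi+c_*(\beta,f)\,\bv
\qquad\text{for }\xi\in\R^2,\ f\in E .
\end{equation}
\end{stat}

\begin{pf}
For $\xi,\xi'\in\R^2$, identity \eqref{ric} reads
$K_\delta\xi\cdot K_\delta\xi'=\xi\cdot\xi'$, so $O_\delta$ is orthogonal. Define
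$L_\delta:E\to\R^2$ and a symmetric operator $P_\delta\ge0$ on $E$ by
\[
L_\delta f=O_\delta^{-1}K_\delta(f\bv_\delta),\qquad
(P_\delta f,g)=\lambda_\delta R_\delta(f\bv_\delta,g\bv_\delta).
\]
We apply \eqref{ric} to the pairs $f\bv_\delta,\xi$ and
$f\bv_\delta,g\bv_\delta$, and obtain
\begin{equation}\label{red}
\lambda_\delta R_\delta(f\bv_\delta,\xi)=-L_\delta f\cdot\xi,\qquad
2P_\delta+L_\delta^*L_\delta=q_\delta I,
\end{equation}
with numbers $q_\delta\to q$. In particular $P_\delta$ and $L_\delta$ are
bounded. For fixed $U$ and $f$, Proposition 2.1 shows that
\[
R_\delta(f\bv_\delta,\Pi_\delta BU)
=K_\delta(f\bv_\delta)\cdot U-R_\delta(f\bv_\delta,(I-\Pi_\delta)BU)=O(1).
\]
We multiply by $\lambda_\delta$ and use \eqref{PiB} and \eqref{red}. This gives
$L_\delta f=(P_\delta\beta,f)\bv_\delta+O(\lambda_\delta)$. Therefore every limit
point $(P,L)$ of $(P_\delta,L_\delta)$ satisfies
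\[
Lf=(P\beta,f)\bv,\qquad 2Pf+(P\beta,f)P\beta=qf,\qquad P\ge0 .
\]
Taking $f=\beta$ we get $P\beta=c'\beta$ with $c'=q/(2+(P\beta,\beta))>0$. Hence
$c'(2+c'\|\beta\|^2)=q$, that is, $c'=c_*$. Together with \eqref{bd} and
$\bv_\delta\to\bv$, this proves \eqref{Klim}.
\end{pf}

\noindent\textbf{Remark 2.3.} Every limit point $P$ is nonzero, so the norm of
$R_\delta$ is at least $c/\delta$ for small $\delta$. The constants in
\cite[Proposition 2.3]{BCGM} depend on $\|\varphi_\infty\|_{L^2}$ through
$\delta$, and we see that they are not locally bounded functions of it.

\section{Instability of the nonlinear system}

\subsection{The closed loop system}

We write $\delta_n=\ov{F''(\varphi_n)}+\nu\mu$, and use the index $n$ for the
objects attached to $\varphi_n$.

\begin{stat}{Theorem 3.1}
Assume $\nu\mu<1$. Let $e$ minimize $\ov{f^3}$ on the unit sphere of $E$, and put
$\tau=\ov{e^3}/2$ and $\Theta=c_*(\beta,e)-\tau$. Let $\varphi_n$ be stationary
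solutions such that
\begin{equation}\label{hyp}
\varphi_n=m_*+a_n(e-\tau)+o(a_n)\text{ in }H^4(\Omega),\qquad 0<a_n\to0,\qquad
\delta_n>0 .
\end{equation}

{\rm(a)} If $\Theta>0$, then for large $n$ the operator $-\cM_n$ has a real
eigenvalue larger than $c\,a_n$, and the closed loop system is unstable.

{\rm(b)} If $\dim E=1$ and $\Theta<0$, then for large $n$ the closed loop system
is locally exponentially stable in $\cV$.
\end{stat}

\begin{pf}
We proceed in three steps.

\subparagraph{Step 1.}
We reduce the eigenvalue problem to a determinant. By \eqref{hyp},
$\delta_n\to0$ and $F''(\varphi_n)=-\nu\mu+a_ng_n$, where
$g_n\to g=6m_*(e-\tau)$ in $H^2(\Omega)$. So
\[
\cM_n=\cA^0+a_n\cP_n+BK_n,\qquad \cP_nY=(-\Delta(g_ny),0),
\]
and $\cP_n$ converges in $\cL(\cV,\cH)$ to the operator $\cP$ defined by $g$. The
number $a_ns$ is an eigenvalue of $-\cM_n$ if and only if the system
\begin{equation}\label{ev}
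\big(\cA^0+a_n(s+\cP_n)\big)Y=a_nBW,\qquad K_nY+a_nW=0
\end{equation}
has a nonzero solution $(Y,W)$.

Let $s$ vary in a compact real interval, and write $Y=X+Z$ with $X\in\cN$ and
$Z\in\cS\cap\cD$. The operator $\cA^0$ is an isomorphism from $\cS\cap\cD$ onto
$\cS$. For large $n$, the $\cS$-component of the first equation therefore
determines $Z$ as a linear function of $(X,W)$, continuous in $s$, with
$\|Z\|_\cD\le Ca_n(\|X\|+|W|)$. What remains of \eqref{ev} is the real square
system
\[
sX+\Pi\cP_n(X+Z)-\Pi BW=0,\qquad O_n^{-1}\big(K_n(X+Z)+a_nW\big)=0
\]
for $(X,W)\in\cN\times\R^2$. By Propositions 2.1 and 2.2 its matrix converges,
uniformly in $s$.

To write down the limit, let $X=\xi+f\bv$ and define the symmetric operator $T$
on $E$ by $Tf=P_E((e-\tau)f)$. The vector $\cP X$ has mean value zero, and
$(\cP X,h\bv)=\mu v_1(g(\xi_1+v_1f),h)$ for $h\in E$. By \eqref{PiB} and
\eqref{Klim}, the limit system is
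\begin{gather*}
s\xi-\ov\zeta W=0,\qquad \xi+c_*(\beta,f)\bv=0,\\
sf+6m_*\mu v_1(\xi_1e+v_1Tf)-\ov\zeta(\bv\cdot W)\beta=0 .
\end{gather*}
The first two equations eliminate $\xi$ and $W$, through a block whose
determinant is nonzero and independent of $s$. With
$\kappa=6m_*\mu/(1+\gamma^2)$, the third becomes
\begin{equation}\label{slow}
(s+\kappa T)f+c_*(\beta,f)(s\beta-\kappa e)=0 .
\end{equation}
Let $D(s)$ be the determinant of this operator on $E$. We conclude that, if
$D(s_1)D(s_2)<0$, then for large $n$ the operator $-\cM_n$ has an eigenvalue
between $a_ns_1$ and $a_ns_2$.

\subparagraph{Step 2.}
We prove (a). The cubic form is odd, so $\tau\le0$. For a unit vector $h\in E$
orthogonal to $e$,
\[
\ov{(e\cos t+h\sin t)^3}=2\tau+3t\,\ov{e^2h}+3t^2\big(\ov{eh^2}-\tau\big)+O(t^3).
\]
By minimality, $Te=\tau e$, and the restriction $T'$ of $T$ to the orthogonal
complement of $e$ in $E$ is nonnegative. Put $b=(\beta,e)$ and
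$\beta'=\beta-be$. The formula for the determinant of a rank one perturbation
gives, for $s>0$,
\begin{equation}\label{D}
D(s)=\det(s+\kappa T')\,
\Big\{(s+\kappa\tau)\big(1+c_*r(s)\big)+c_*b\,(sb-\kappa)\Big\},
\end{equation}
where $r(s)=s\big(\beta',(s+\kappa T')^{-1}\beta'\big)\in[0,\|\beta'\|^2]$. The
first factor is positive. The second is positive for large $s$. Since
$\tau\le0$, its upper limit as $s\downarrow0$ is at most
$\kappa(\tau-c_*b)=-\kappa\Theta<0$. So $D$ changes sign on $(0,\infty)$, and (a)
follows from Step 1 and Lemma A5.

\subparagraph{Step 3.}
We prove (b). Now $D(s)=(1+c_*b^2)s-\kappa\Theta$ has a negative root, so
$-\cM_n$ has a negative eigenvalue tending to zero. Suppose that, along a
subsequence, it also has an eigenvalue $\sigma_n$ with ${\rm Re}\,\sigma_n\ge0$.
Testing the eigenvalue equation with a unit eigenvector, we bound first this
vector in $\cV$ and then $|\sigma_n|$. By \eqref{bd} and the compact embedding
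$\cV\subset\Xi$, we may assume that $\sigma_n\to\sigma$, $O_n\to O$ and
$K_n\to K$ in $\cL(\cV,\R^2)$. Set $\cM=\cA^0+BK$. Then $\cM_n-\cM\to0$ in
$\cL(\cV,\cH)$, and $\sigma$ is an eigenvalue of $-\cM$. Let $Y$ be a
corresponding eigenvector.

Assume $\sigma\ne0$. As $\cA^0\ge0$, we have $Y=(\sigma+\cA^0)^{-1}BU$ with
$U=-KY\ne0$. The vectors $Y_n=(\sigma+\cA^{\delta_n})^{-1}BU$ lie in $\cD_\infty$
and tend to $Y$ in $\cD$. The Hermitian extension of \eqref{ric} gives Kalman's
inequality
\[
|U+K_nY_n|^2=|U|^2+Q(Y_n,Y_n)+2\,{\rm Re}\,\sigma\;R_n(Y_n,Y_n)\ge|U|^2 .
\]
The left side tends to zero, which is absurd. Hence $\sigma=0$.

If $\cM Y=0$, then taking mean values gives $KY=0$, and so $Y\in\cN$. By
\eqref{Klim}, the kernel of $\cM$ is one-dimensional. If such a $Y$ equals
$\cM Z$, then $Y=\Pi BU$ with $U=KZ$, and
\[
0=O^{-1}KY=\ov\zeta\,\big(U+c_*b^2(\bv\cdot U)\bv\big)
\]
forces $U=0$ and $Y=0$. So $0$ is an algebraically simple eigenvalue of $\cM$.
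Algebraic multiplicity is stable under small relatively bounded perturbations
\cite[Chapter IV, \S3]{Kato}. Hence, for large $n$, $-\cM_n$ has exactly one
eigenvalue in a small fixed disc around $0$. But we have found two. So all
eigenvalues of $\cM_n$ have positive real part for large $n$, and (b) follows.
\end{pf}

\begin{pf}[Proof of Theorem 1.1]
Take the solutions given by Lemma A3. They satisfy \eqref{hyp} by Lemmas A1 and
A4, and $H^4(\Omega)\subset C^2(\ov\Omega)$. Now apply Theorem 3.1(a). The last
assertion follows from $(\beta,e)=\ov{\zeta e}/\ov\zeta$ and $\ov{e^3}\le0$.
\end{pf}

\begin{pf}[Proof of Corollary 1.2]
Here $\mu=\pi^2/\ell^2$. The unit vectors of $E$ are
$e=\pm\sqrt2\cos(\pi x/\ell)$, and for both $\tau=0$ and $\Theta\ne0$.

(a) By Lemmas A1 and A4, every sequence of nonconstant stationary solutions
tending uniformly to $m_*$ has a subsequence which satisfies \eqref{hyp}.
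Reflection changes the sign of $e$, hence that of $\Theta$. By Theorem 3.1, the
assertion holds for all late terms of this subsequence. So it holds in a
neighborhood of $m_*$.

(b) In the variables $m=\ov\varphi$ and $\psi=\varphi-m$, equation \eqref{st} has
the trivial solutions $\psi=0$. The linearization along them has the simple
eigenvalue $3m^2-1+\nu\mu$, which crosses zero at $m_*$ with speed $6m_*\ne0$.
Fix one of the two unit vectors $e$. The theorem on bifurcation from a simple
eigenvalue \cite{CR1} and Lemma A1 give a smooth curve of stationary solutions
\begin{equation}\label{branch}
\varphi_a=m_*+ae+o(a)\quad\text{in }H^4(\Omega),\qquad |a|\text{ small}.
\end{equation}
Its norm $m_*+\sqrt2|a|+o(a)$ takes all values slightly above $m_*$. So
$\chir(M)\to0$ as $M\downarrow m_*$.

Consider the nonconstant solutions of norm $M$ with $\chi_\infty\le2\chir(M)$.
After a change of sign, they tend uniformly to $m_*$ as $M\downarrow m_*$. By
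(a), for each of them there is a solution with the same norm and the same
$\chi_\infty$ whose closed loop is unstable. This proves the first assertion and
$\chio(M)=\chir(M)$. By Lemma A1, along any sequence of these solutions
$M-m_*\sim\sqrt2\,a_n$ and $\chi_\infty\sim\sqrt2\,a_n(\pi/\ell+\pi^2/\ell^2)$.

(c) Let $\epsilon=m-m_*$ and $\delta=3(m^2-m_*^2)$. For $(\alpha,\alpha')$ in a
bounded subset of $\R^2$ and small $\epsilon$, the vector
\[
Y_\epsilon(\alpha,\alpha')=(\varphi_{\epsilon\alpha}-m)(1,\gamma)+(0,\epsilon\alpha')
\]
is an equilibrium of \eqref{sys} with $\varphi_\infty=m$ and $U=0$. By
\eqref{bd}, \eqref{Klim} and \eqref{branch},
\[
\epsilon^{-1}O_\delta^{-1}K_\delta Y_\epsilon(\alpha,\alpha')\to
(\Theta\alpha-1)(1,\gamma)+(0,\alpha')
\]
locally uniformly as $\epsilon\downarrow0$. The limit is an invertible affine map
which vanishes at $(1/\Theta,0)$. By the Brouwer degree, $K_\delta Y_\epsilon$
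vanishes at a nearby point for small $\epsilon$. So \eqref{cl} has a nonzero
equilibrium of norm $O(\epsilon)$ in $\Xi$, and this bounds $\rho$.
\end{pf}

\noindent\textbf{Remark 3.2.} On the interval, \eqref{A1b} below reads
$3(\ov\varphi_a^{\,2}-m_*^2)=(1/(\nu\mu)-5/2+o(1))\,a^2$. If $2/5<\nu\mu<1$, the
curve \eqref{branch} thus lies on the side where the constants are unstable. By
the exchange of stability \cite{CR2}, for small $a\neq0$ the solution $\varphi_a$
is then a strict local minimizer of
$\int_\Omega(\frac\nu2|\nabla\varphi|^2+F(\varphi))$ at fixed mean value. In this
range the instability in Corollary 1.2(a) is created by the feedback.

\subsection{The number of actuators}

\begin{stat}{Proposition 3.3}
Consider \eqref{sys} with $\zeta U$ replaced by a finite sum $\sum_iw_i(t)b_i$.
Let $X\in\cD$ be orthogonal to all $b_i$, with $\|X\|=1$. Suppose that for every
small $\epsilon>0$ some control gives a solution with $Y(0)=\epsilon X$ and
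$\|Y(t)\|_\Xi\le C_1\epsilon e^{-kt}$. Then $k\le C_1\|\cA_V^*X\|$.
\end{stat}

\begin{pf}
Testing the equation with $X=(X_1,X_2)$ removes the control:
\[
\frac d{dt}(Y,X)=-(Y,\cA_V^*X)+(3\varphi_\infty y^2+y^3,\Delta X_1).
\]
Integration over $(0,\infty)$ gives
$\epsilon\le\epsilon C_1\|\cA_V^*X\|/k+O(\epsilon^2)$.
\end{pf}

\begin{pf}[Proof of Theorem 1.3]
Lemma A3 gives nonconstant solutions arbitrarily close to $m_*$ for every
$\nu<1/\mu$. Let $\varphi=m+\psi$, with $\ov\psi=0$, be any nonconstant solution.
Testing \eqref{st} with $\psi$ gives
\[
\ov{\psi^2(3m^2+3m\psi+\psi^2)}=\|\psi\|^2-\nu\|\nabla\psi\|^2
\le(1-\nu\mu)\|\psi\|^2 .
\]
Since $3m^2+3m\psi+\psi^2\ge(m^2+\psi^2)/6$ and $\ov{\psi^4}\ge\|\psi\|^4$, we get
$m^2+\|\psi\|^2\le6(1-\nu\mu)$ and $\nu\|\nabla\psi\|^2\le\|\psi\|^2$. So, as
$\nu\uparrow1/\mu$, all nonconstant solutions tend to zero in $H^1(\Omega)$, and
then in $H^2(\Omega)$ by \eqref{st}.

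Both assertions therefore reduce to sequences of nonconstant solutions
$\varphi_n$, with coefficients $\nu_n\to\nu\le1/\mu$, which tend uniformly to the
number $m_*$ belonging to $\nu$. By Lemmas A1 and A4, $P_E\varphi_n\ne0$ and
$\delta_n>0$ for large $n$. Hence $N=2$ by \eqref{N2}, and $\varphi_n$ is not
radial, because the elements of $E$ are odd.

It remains to show that two actuators do not suffice for a nonradial
$\varphi_\infty$. For some $i,j$, the function
$\eta=(x_i\partial_j-x_j\partial_i)\varphi_\infty$ is not zero. It satisfies
$\ov\eta=0$, $\partial_{\bf n}\eta=0$ and $-\nu\Delta\eta+V\eta=0$. Let
$\phi\in D(A^2)$ solve $-\Delta\phi=\eta$. For $Y\in\cD$,
\[
\big(\cA_VY,(\phi,\gamma\phi)\big)
=\big(-\nu\Delta y+(V+\gamma^2)y-\gamma z,\eta\big)+\gamma(z-\gamma y,\eta)=0 .
\]
So $\ker\cA_V^*$ contains $\R^2$ and the nonconstant pair $(\phi,\gamma\phi)$.
Their span contains a unit vector orthogonal to $b_1$ and $b_2$, and Proposition
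3.3 shows that \eqref{exp} cannot be achieved for all small data.
\end{pf}

We end with a change in the design which restores a uniform threshold.

\begin{stat}{Proposition 3.4}
Let $M>0$. There are $\chi_0,\rho,k,C_P>0$ and a finite set of constant solutions
with the following property. Every stationary solution with
$\|\varphi_\infty\|_\infty\le M$ and $\chi_\infty\le\chi_0$ satisfies
\eqref{exp}, with $\cV$ in place of $\Xi$, when $B$ and $K$ are those of a
suitable member of this set.

If $\nu\mu<1$, then near $m_*$ one can use the feedback of $m_*$, which has
$2+\dim E$ actuators. With fewer actuators, no control law gives uniform $k$ and
$C_P$ near $m_*$, even for constant solutions.
\end{stat}

\begin{pf}
Fix a constant solution $m$ and its operator $\cM$. If $\cM Y=\sigma Y$ with
$Y\ne0$, then $Y\in\cD_\infty$, and \eqref{ric} gives
$2\,{\rm Re}\,\sigma\,R(Y,Y)=Q(Y,Y)+\|KY\|^2>0$. So $e^{-t\cM}$ decays
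exponentially. A stationary solution uniformly close to $m$ is close to it in
$H^4(\Omega)$, by Lemma A1, and then $\cA_V-\cA_{F''(m)}$ is small in
$\cL(\cV,\cH)$. By variation of constants, the feedback of $m$ gives \eqref{exp}
in $\cV$, with the same constants, for all stationary solutions in a uniform ball
around $m$. We cover $[-M,M]$ by finitely many of the balls with half these
radii. As the oscillation of $\varphi_\infty$ is at most $C\chi_\infty$, the
first assertion follows. For $m=m_*$ we have $\cU=\cN$, of dimension $2+\dim E$.

Now take a constant $m>m_*$ close to $m_*$, and at most $1+\dim E$ actuators.
Some unit vector $X\in\cN_\delta$ is orthogonal to all of them. It satisfies
$\|X\|_\cV\le C$ and $\|\cA^\delta X\|\le\lambda_\delta$. Proposition 3.3 gives
$k/C_P\le C(m-m_*)$.
\end{pf}

\section{Appendix}

\begin{stat}{Lemma A1}
Let $\varphi_n$ be nonconstant solutions of \eqref{st}, with coefficients
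$\nu_n\to\nu>0$, which tend uniformly to a constant $m$. Then $3m^2-1=-\nu\mu'$
for a positive Neumann eigenvalue $\mu'$. Let $E'$ be its eigenspace and
$m_n=\ov\varphi_n$. For large $n$,
\[
\varphi_n=m_n+a_ne_n+h_n,\qquad 0<a_n\to0,\qquad \|h_n\|_{H^4}=O(a_n^2),
\]
where $e_n\in E'$, $\|e_n\|=1$ and $h_n\perp\R\oplus E'$. Along a subsequence on
which $e_n\to e$,
\begin{equation}\label{A1b}
3m_n^2-1+\nu_n\mu'=-3m_na_n\ov{e_n^3}+a_n^2\big(\Lambda-\ov{e^4}+o(1)\big).
\end{equation}
Here $\Lambda=18m^2\nu^{-1}(f,(-\Delta-\mu')^{-1}f)$, and $f$ is the component of
$e^2$ orthogonal to $\R\oplus E'$. If moreover $\nu_n=\nu$ and $m\ne0$, then
\begin{equation}\label{A1c}
\varphi_n=m+a_n\big(e-\tfrac12\ov{e^3}\big)+o(a_n)\quad\text{in }H^4(\Omega).
\end{equation}
\end{stat}

\begin{pf}
The function $\psi_n=\varphi_n-m_n$ solves
\begin{equation}\label{psi}
(-\nu_n\Delta+3m_n^2-1)\psi_n+3m_n\psi_n^2+\psi_n^3={\rm const}.
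\end{equation}
Let $E'$ be the kernel of $-\nu\Delta+3m^2-1$ among the functions of mean value
zero, and let $h_n$ be the component of $\psi_n$ orthogonal to $E'$. For large
$n$ the linear operator in \eqref{psi} is uniformly invertible on
$(\R\oplus E')^\perp$. So
$\|h_n\|_{H^2}\le C\|\psi_n\|_\infty\|\psi_n\|=o(\|\psi_n\|)$. It follows that
$E'\ne\{0\}$, that $a_n:=\|\psi_n-h_n\|\sim\|\psi_n\|$, and that
$\|\psi_n\|_{H^2}=O(a_n)$. Returning to \eqref{psi} and using elliptic
regularity, we get $\|h_n\|_{H^4}=O(a_n^2)$ and
$a_n^{-2}h_n\to-3m\nu^{-1}(-\Delta-\mu')^{-1}f$. Testing \eqref{psi} with $e_n$
gives
\[
(3m_n^2-1+\nu_n\mu')a_n+3m_n\big(a_n^2\ov{e_n^3}+2a_n\ov{e_n^2h_n}\big)
+a_n^3\ov{e_n^4}=O(a_n^4),
\]
which is \eqref{A1b}. If $\nu_n=\nu$, the left side of \eqref{A1b} equals
$3(m_n^2-m^2)$, and \eqref{A1c} follows when $m\neq0$.
\end{pf}

\begin{stat}{Lemma A2}
We have $\chir(M)>0$ for every $M>0$.
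\end{stat}

\begin{pf}
Otherwise there are nonconstant solutions with $\|\varphi_n\|_\infty=M$ whose
gradients tend uniformly to zero. After a change of sign, $\varphi_n\to M$
uniformly. Since $\varphi_n\le M$, \eqref{A1c} gives
$\max e\le\frac12\ov{e^3}\le\frac12\max e$. This is impossible, because
$\max e>0$.
\end{pf}

\begin{stat}{Lemma A3}
Let $\nu\mu<1$. There are nonconstant stationary solutions tending uniformly to
$m_*$ for which $e_n$ tends to a minimizer of $\ov{f^3}$ on the unit sphere of
$E$.
\end{stat}

\begin{pf}
We look for $\varphi=m(1+u)$ with $\ov u=0$, so that $3m^2$ will appear as a
Lagrange multiplier. For small $r>0$, we maximize
\[
J(u)=\|u\|^2-\nu\|\nabla u\|^2\quad\text{subject to}\quad
\ov u=0,\quad G(u):=\ov{u^2+\tfrac23u^3+\tfrac16u^4}=r^2 .
\]
A maximizer $u_r\in H^1(\Omega)$ exists, since $G(u)\ge\|u\|^2/3$ and
$H^1(\Omega)$ is compactly embedded in $L^4(\Omega)$. For a unit vector $f\in E$,
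the function $tf$ is admissible for some $t>0$ with
$t^2=r^2-\frac23r^3\ov{f^3}+O(r^4)$. So $J(u_r)\ge(1-\nu\mu)t^2>0$. This implies
$\|u_r\|_{H^1}=O(r)$ and $\|u_r\|^2=r^2-\frac23\ov{u_r^3}+O(r^4)$, and then
\[
\nu\big(\|\nabla u_r\|^2-\mu\|u_r\|^2\big)
+\tfrac23(1-\nu\mu)\big(\ov{u_r^3}-r^3\ov{f^3}\big)\le Cr^4 .
\]
The first term is at least $c\|u_r-P_Eu_r\|_{H^1}^2$. Hence, along a sequence
$r\to0$, $u_r/r$ tends in $H^1(\Omega)$ to a unit vector $e\in E$ with
$\ov{e^3}\le\ov{f^3}$ for all unit $f\in E$.

Since $G'(u)u=2\,\ov{u^2(1+u+u^2/3)}>0$ for $u\ne0$, the multiplier rule gives
\[
-\nu\Delta u_r-u_r+\lambda_r\big(u_r+u_r^2+\tfrac13u_r^3\big)={\rm const},\qquad
\partial_{\bf n}u_r=0 .
\]
Testing with $u_r$ shows that $\lambda_r\to1-\nu\mu=3m_*^2$ along our sequence,
and the equation then gives $\|u_r\|_{H^2}=O(r)$. With $m=\sqrt{\lambda_r/3}$,
the function $m(1+u_r)$ solves \eqref{st} and has the required properties.
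\end{pf}

\begin{stat}{Lemma A4}
In Lemma A1, assume that $\nu\mu\le1$, $m=m_*$, and that $e_n$ tends to a
minimizer $e$ of the cubic form on the unit sphere of $E$. Assume also that
$\nu\mu<16/17$, or that $\Omega$ is an interval or a ball. Then
$\delta_n=\ov{F''(\varphi_n)}+\nu_n\mu>0$ for large $n$. In an interval or a
ball, every unit vector of $E$ is a minimizer.
\end{stat}

\begin{pf}
Put $p=\ov{e^4}>1$. We have $\ov{F''(\varphi_n)}=3m_n^2-1+3a_n^2+O(a_n^4)$, so
\eqref{A1b} gives
\[
\delta_n=-3m_na_n\ov{e_n^3}+a_n^2\big(3-p+\Lambda+o(1)\big),\qquad\Lambda\ge0 .
\]

Suppose first that $\nu\mu<16/17$. If $\ov{e^3}<0$, the first term is positive
and dominates. Otherwise the cubic form vanishes on $E$. Then $\ov{e_n^3}=0$ and,
by polarization, $f=e^2-1$. Testing $-\Delta e=\mu e$ with $e^3$ gives
$\|\nabla f\|^2=4\mu p/3$. Hence $\|f\|^2=p-1$ and
$(f,(-\Delta-\mu)f)=\mu(p+3)/3$. By the Cauchy--Schwarz inequality,
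\[
\Lambda\ge\frac{18m_*^2}{\nu}\,\frac{\|f\|^4}{(f,(-\Delta-\mu)f)}
=18\,\frac{1-\nu\mu}{\nu\mu}\,\frac{(p-1)^2}{p+3}>\frac98\,\frac{(p-1)^2}{p+3}.
\]
Therefore $3-p+\Lambda>(p-9)^2/(8(p+3))\ge0$.

In an interval or a ball the elements of $E$ are odd about the center, so the
cubic form vanishes and it suffices to show that $p<3$. In an interval $p=3/2$.
In a ball, which we rescale to radius one, $e$ is a multiple of $j(|x|)x_1/|x|$
in suitable coordinates, where $j$ increases from $j(0)=0$ to $j(1)=1$ (see
\cite{We}). The function $j(r)/r$ is a positive regular solution of
$(r^{d+1}w')'=-\mu r^{d+1}w$, so it decreases. Hence $r\le j(r)\le1$. Computing
the angular means, we obtain
\[
p=\frac{3d}{d+2}\,\frac{\ov{j^4}}{\big(\ov{j^2}\big)^2}
<\frac{3d}{d+2}\,\frac1{\ov{j^2}}\le\frac{3d}{d+2}\,\frac1{\ov{|x|^2}}=3 ,
\]
as required.
\end{pf}

The last lemma is a form of the principle of linearized instability (compare
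\cite[Section 5.1]{He}).

\begin{stat}{Lemma A5}
If $-\cM$ has an eigenvalue with positive real part, then \eqref{cl} is unstable.
\end{stat}

\begin{pf}
Take an eigenvalue $\sigma$ with largest real part $\alpha>0$, and an eigenvector
$Y_*$ with ${\rm Re}\,Y_*\ne0$. Then
$\|e^{-t\cM}\|_{\cL(\cH,\cV)}\le Ct^{-1/2}e^{3\alpha t/2}$. On the unit ball of
$\cV$ we have $\|\cG(Y)-\cG(Z)\|\le C(\|Y\|_\cV+\|Z\|_\cV)\|Y-Z\|_\cV$. So, for
small $\epsilon$, the right side of
\[
Y(t)=\epsilon\,{\rm Re}\,(e^{\sigma t}Y_*)
+\int_{-\infty}^te^{-(t-s)\cM}\cG(Y(s))\,ds
\]
is a contraction on a ball of radius $O(\epsilon)$ for the norm
$\sup_{t\le0}e^{-\alpha t}\|Y(t)\|_\cV$. Its fixed point solves \eqref{cl}, tends
to zero as $t\to-\infty$, and satisfies
$Y(0)=\epsilon\,{\rm Re}\,Y_*+O(\epsilon^2)\ne0$.
\end{pf}

\end{document}
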